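\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Qcl}{Q_{\mathrm{cl}}}
\newcommand{\lrw}{\operatorname{lrw}}
\allowdisplaybreaks

\title{Delayed Choice in Quantum Switch Networks:\\ Memory Limits for Deadlines and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much persistent memory a quantum switch needs to distribute graph states at a prescribed speed. The switch serves $n$ users with one qubit each, links succeed according to independent unit-rate Poisson processes, and local operations are noiseless and instantaneous. The memory needed for a given set of processed users is known to be its cut-rank. This leaves open which links to accept and how long one must wait for them. We show that the switch can postpone this choice. It entangles many users with a small register, and measurements at the users later determine which links were accepted.

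We obtain two characterizations, with lower bounds that hold for arbitrary local operations even if all future link successes are known. First, for every graph $G$ without isolated vertices and every deadline $T\geq44\ln n$, the minimum memory is between $\Omega(W/\log n)$ and $O(W\log^3n)$, where $W=W(G,T)$ is a deterministic width parameter. Second, for repeated requests of bounded-size connected graph states, we find the minimum memory in closed form, up to a factor $1+\epsilon$ and an additive $O(\log n)$. Here we assume that different request types share at most one user and that each user's load is at most a small constant times $1/\log n$. For Bell pairs at rates $\lambda_e$, the formula is $\sum_e\lambda_e^2/4$. Thus, $q$ qubits serve $n/2$ disjoint pairs at optimal total rate $(1+o(1))\sqrt{2nq}$ when $\log n\ll q\ll n/\log^2n$, whereas storing Bell pairs individually gives rate at most $q$.
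\end{abstract}

\section{Introduction}
A quantum switch turns Bell pairs that it shares with remote users into entangled states among those users. Its links succeed at random times, so it must store quantum information while it waits. The basic design question is how much memory is needed for a given speed of service.

One line of work treats this as a scheduling problem. Buffer sizes, capacity regions and policies have been studied in several models \cite{vardoyan,promponas,mitrolaris,srikant}. In these models, a stored link occupies a memory qubit, and the optimization is over which links to attempt, keep and combine. A second line of work asks how to store the links for a single graph state. The Factory protocol \cite{avis} stores all of them, and Piecemaker \cite{piecemaker} releases some early. Recently, Hu \textit{et al.}~\cite{hu} proved that the exact requirement after processing a set of users is the cut-rank of that set, and that it can be met online. This parallels the result of \cite{li} for photonic emitters.

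The savings in \cite{hu} depend strongly on the arrival order. A path needs one qubit in its natural order, but a linear number in a typical random order. The switch can enforce a good order by refusing links, at the price of time. The cut-rank formula does not determine this tradeoff. Moreover, its converse assumes that a processed user is never linked again. If users can be reset, then the switch only needs room for the users that are \emph{eventually kept}, and it may not have to know yet who they are.

We show that this freedom is worth almost as much as knowing the future. Our mechanism is that a measurement at a user can be postponed without changing its effect. This principle underlies delayed-choice entanglement swapping \cite{peres}, measurement-based computation \cite{raussendorf}, selective teleportation \cite{fowler} and pairable states \cite{bravyi}. Our converse for general graphs builds on the structure theory of low-rank cuts of Boja\'nczyk \textit{et al.}~\cite{bojanczyk} and Oum and Soko{\l}owski \cite{oum}.

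The main results, for noiseless operations, single-qubit users and unit-rate Poisson links, are the following.
\begin{itemize}
\item For every graph without isolated vertices and every deadline $T\geq44\ln n$, we characterize the minimum memory up to a factor $O(\log^4n)$ (Theorems~\ref{thm:deadline-converse} and~\ref{thm:deadline}). Knowledge of all future link successes saves at most this factor. No deadline $T\leq\ln n$ is feasible with any memory.

\item For repeated requests of connected graph states at rates $\lambda$, we prove a closed-form lower bound $\Phi(\lambda)$ on the memory (Theorem~\ref{thm:rate-converse}). An online Clifford protocol attains it up to a factor $1+\epsilon$ and an additive $O(\log n)$ (Theorem~\ref{thm:rate}). The protocol requires request types of bounded size that pairwise share at most one user, and a load per user of at most a small constant times $1/\log n$.

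\item We show that the gain over existing protocols can be polynomial, even if those protocols refuse and discard links optimally. A certain tree state can be distributed in time $\sqrt n$ with $O(\log^3n)$ qubits, while they need $\Omega(\sqrt n)$. For connected graphs of bounded degree, we find the tradeoff up to a constant factor and show that delayed choice gains only a constant.
\end{itemize}

\textit{Notation:} A set $A$ \emph{splits} a set $K$ if $\emptyset\neq A\cap K\neq K$. We write $(y)_+\defeq\max\{y,0\}$. For $h\in\mathbb F_2^b$, $X^h$ denotes $X^{h_1}\otimes\cdots\otimes X^{h_b}$. The relation $a\ll b$ means $a=o(b)$.

\section{Problem Formulation}
\subsection{Quantum Network Model}
A switch is connected to a set $V$ of $n\geq2$ users, each with one memory qubit. Each user has an independent unit-rate Poisson process of \emph{opportunities}. At an opportunity, a user whose memory is empty may obtain a Bell pair with the switch. A user can empty its memory at any time by measuring or discarding its qubit. There is no other source of entanglement between nodes. Local operations and classical communication are noiseless and instantaneous. A protocol has \emph{memory} $q$ if the switch never retains more than $q$ qubits between processing steps.

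This is the model of \cite{hu} in the standard continuous-time limit \cite{vardoyan}, with resets made explicit. As in \cite{hu}, only persistent qubits count. In particular, attempting a link uses no memory, unlike in \cite{promponas,mitrolaris}. A protocol is \emph{online} if it uses only the past, and \emph{clairvoyant} if it is told all opportunities in advance. Our lower bounds allow clairvoyance and arbitrary local operations. Our protocols are online and use only Clifford gates and Pauli measurements.

Let $G$ be a graph on $V$ with adjacency matrix $\Gamma$ and graph state $\ket G$. Its \emph{cut-rank} is
\begin{align}
r(A)\defeq\operatorname{rank}_{\mathbb F_2}\Gamma[A,V\setminus A].
\end{align}
Across this cut, $\ket G$ has $2^{r(A)}$ equal Schmidt coefficients \cite{hein}. The function $r$ changes by at most one when a vertex is added or removed. It is symmetric and submodular \cite{oumseymour}:
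\begin{align}
r(A)=r(V\setminus A),\qquad r(A\cup B)+r(A\cap B)\leq r(A)+r(B).
\end{align}
Hence, each of $A\cup B$, $A\cap B$ and $A\setminus B$ has cut-rank at most $r(A)+r(B)$. Throughout, $G$ has no isolated vertices, since these can be prepared locally. We consider two tasks.

\begin{definition}[Deadline]
$Q(G,T)$ is the least memory of an online protocol whose output at time $T$ has average fidelity at least $3/4$ with $\ket G$. $\Qcl(G,T)$ is the same quantity for clairvoyant protocols.
\end{definition}

\begin{definition}[Rates]
A flow $e$ is a connected graph $G_e$ on a set $V_e\subseteq V$ of $k_e\geq2$ users, with cut-rank $r_e$. A copy is delivered when these users hand their qubits to an application, which empties their memories. Every delivered copy must be exactly $\ket{G_e}$. Let $N_e(T)$ count the copies delivered by time $T$. For finitely many flows with rates $\lambda_e>0$, $Q(\lambda)$ is the least memory of an online protocol with $\liminf_{T\to\infty}\E N_e(T)/T\geq\lambda_e$ for all $e$. $\Qcl(\lambda)$ is its clairvoyant counterpart.
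\end{definition}

\subsection{Existing Protocols}
We say that a set $A$ is \emph{committed} if its users and $r(A)$ switch qubits hold a stabilizer purification of the reduced state of $\ket G$ on $A$. When $V$ is committed, the users hold $\ket G$. We use the stabilizer-transition protocol as a subroutine.

\begin{lemma}[Hu et al.~{\cite[Section 4]{hu}}]\label{lem:commit}
Suppose that $A$ is committed and that $v\notin A$ shares a Bell pair with the switch. Then $A\cup\{v\}$ can be committed by Clifford gates and Pauli measurements on these $r(A)+1$ switch qubits, followed by a Pauli correction at $v$.
\end{lemma}

An online protocol with memory $q$ is \emph{uncoded} if the set $S$ of users that currently hold a qubit from a link always satisfies $r(S)\leq q$. Factory, Piecemaker and the stabilizer-transition protocol are uncoded. So is any protocol in which every user of $S$ is committed or has its Bell half stored separately, whatever its rule for refusing or discarding links. For disjoint flows, $r$ here refers to the disjoint union of their graphs.

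\section{Minimum Memory at the Switch}
\subsection{Reduction to Schedules}
A \emph{schedule} chooses an opportunity $t_v\leq T$ of each user $v$. Its \emph{width} is $\max_t r(A_t)$, where $A_t\defeq\{v:t_v\leq t\}$. The next lemma adapts the Schmidt-rank argument of \cite{hu} to protocols with resets.

\begin{lemma}\label{lem:schedule}
If $\Qcl(G,T)\leq q$, then a schedule of width at most $q$ exists with probability at least $1/2$.
\end{lemma}

\begin{Proof}
Fix the opportunities. Decompose each local operation into Kraus operators, and replace each discard by a rank-one measurement. This includes discarding the switch register at time $T$. Fix one branch, on which the state is pure and each operation is a linear map at one node. If some user never obtains a Bell pair, it is unentangled, and the fidelity of the branch is at most $1/2$. Otherwise, let $t_v$ be the time of the \emph{last} Bell pair of $v$.

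Fix $t$. A user outside $A_t$ must empty its memory before its next Bell pair. Its operations until then compose to a linear functional on the qubit it holds at time $t$, if any. This functional commutes with operations at other nodes, so we may apply it at time $t$. What remains is a vector on the qubits of $A_t$ and at most $q$ switch qubits. No later Bell pair involves $A_t$. The final state therefore has Schmidt rank at most $2^q$ across $A_t$, and its fidelity with $\ket G$ is at most $2^{q-r(A_t)}$.

Thus, if no schedule of width at most $q$ exists, every branch has fidelity at most $1/2$. An average of $3/4$ requires such a schedule with probability at least $1/2$.
\end{Proof}

Almost surely, every schedule has width at least one. Also, for $T\leq\ln n$, a schedule exists with probability $(1-e^{-T})^n\leq1/e$, so such deadlines are infeasible.

\subsection{Memory Limit for a Deadline}
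A set $K$ is \emph{free over} $Y$ if $r(A\cup K)\leq r(A)$ for every $A\supseteq Y$. For example, every component of $G-Y$ is free over $Y$. For a weight $x\in[0,1]$ and $k=|K|$, define the cost
\begin{align}
c(K,x)\defeq\begin{cases}0,&k=1,\\ k\,x^{k/(k-1)},&k\geq2.\end{cases}
\end{align}
To interpret it, note that all $k$ users succeed in a short slot of length $\delta$ with probability about $\delta^k$. Such coincidences occur at rate $x=\delta^{k-1}$, and storing only them takes $k\delta^k=c(K,x)$ qubits on average.

\begin{definition}
A plan with $m$ stages consists of a chain $\emptyset=F_0\subseteq\cdots\subseteq F_m=V$ and, for each stage $j$, a set of anchors $Y_j\subseteq F_j$, a family $\cK_j$ of disjoint groups that are free over $Y_j$, and weights $x_{j,K}\in[0,1]$. Every $v\in F_j$ must either belong to $Y_1\cup\cdots\cup Y_j$ or satisfy
\begin{align}
\sum_{i\leq j}\ \sum_{K\in\cK_i:\,v\in K}x_{i,K}\geq1.\label{eq:cover}
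\end{align}
The plan has width at most $w$ if, for all $j$ and all $K\in\cK_j$,
\begin{align}
r(F_j)\leq w,\qquad |Y_j|\leq w,\qquad |K|\leq w,\qquad\sum_{K'\in\cK_j}c(K',x_{j,K'})\leq w.
\end{align}
$W(G,T)$ is the least positive integer $w$ for which there is such a plan with at most $T$ stages.
\end{definition}

\begin{theorem}\label{thm:deadline-converse}
For every $G$ without isolated vertices and every $T\geq44\ln n$,
\begin{align}
\Qcl(G,T)=\Omega\big(W(G,T)/\log n\big),
\end{align}
with an absolute implied constant.
\end{theorem}

The proof needs a description of low-rank cuts. For disjoint $R,C\subseteq V$, let $\kappa$ be the minimum of $r(X)$ over $R\subseteq X\subseteq V\setminus C$. By submodularity, the minimizers are closed under union and intersection. Let $Y(R,C)$ be the least one. An \emph{atom} of $(R,C)$ is a minimal nonempty set $K$, disjoint from $Y(R,C)$, such that $Y(R,C)\cup K$ is a minimizer. No minimizer splits an atom, so distinct atoms are disjoint.

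\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(a)] Every minimizer and every atom of $(R,C)$ is free over $Y(R,C)$.
\item[(b)] Any set $A$ splits at most $r(A)+\kappa$ atoms of $(R,C)$.
\item[(c)] For every $B\subseteq V$, there are $R\subseteq B$ and $C\subseteq V\setminus B$, with $|R|\leq3r(B)$ and $|C|\leq r(B)$, such that $B$ is the union of $Y(R,C)$ and some atoms. Adding vertices of $B$ to $R$ merges their atoms into $Y(R,C)$ and preserves the other atoms in $B$.
\end{enumerate}
\end{lemma}

Part (c) is a version of the structure theorem of \cite{bojanczyk,oum}. Appendix~\ref{app:atoms} proves the lemma in the form needed here. The weights below are the marginals of an offline solution, as in proofs of prophet inequalities \cite{feldman}. The difficulty is that the groups themselves depend on the random opportunities. We fix them by conditioning on a rare event, and then bound how many coincidences this conditioning can create.

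\begin{Proof}(Theorem~\ref{thm:deadline-converse})
Let $q=\Qcl(G,T)\geq1$. If $T\geq n$, the order of any schedule of width at most $q$ gives a plan of width at most $q$, with one anchor per stage. Assume $T<n$. Divide $[0,T]$ into $m=\lfloor T/2\rfloor$ equal windows, each of length at most $3$, and let $\ell\defeq21e^3\ln n$.

\emph{Step 1: The users of one window.}
Call $(R,C)$ \emph{short} if $|R|\leq7q$ and $|C|\leq2q$. There are at most $(n+1)^{9q}\leq n^{18q}$ short pairs. For a fixed set of at least $q\ell$ users, the probability that all have an opportunity in a given window is at most $(1-e^{-3})^{q\ell}\leq n^{-21q}$. Hence, except with probability $n^{1-3q}\leq1/4$, the following holds.
\begin{itemize}
\item[$(*)$] If $(R,C)$ is short and all users of $Y(R,C)$ have an opportunity in the same window, then $|Y(R,C)|<q\ell$.
\end{itemize}
By Lemma~\ref{lem:schedule}, with probability at least $1/4$, $(*)$ holds and a schedule of width at most $q$ exists. On this event, choose the lexicographically first such schedule. Let $B_j$ be the set of users scheduled in window $j$. It is a difference of two sets $A_t$, so $r(B_j)\leq2q$.

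Apply Lemma~\ref{lem:atoms}(c) to $B_j$. Fewer than $q$ atoms in $B_j$ have size at least $\ell$, since otherwise adding one vertex from each of $q$ such atoms to $R$ would contradict $(*)$. Add one vertex from each of these large atoms to $R$. We obtain a short pair $(R_j,C_j)$ such that $B_j$ is the union of $Y_j\defeq Y(R_j,C_j)$ and atoms of size less than $\ell$. By $(*)$, $|Y_j|<q\ell$.

\emph{Step 2: Fixing the groups.}
By the pigeonhole principle, one sequence $(R_j,C_j)_{j\leq m}$ is obtained on an event $\mathcal E$ of probability at least $n^{-18qm}/4$. Fix this sequence, and let
\begin{align}
\nu\defeq\Prob(\,\cdot\mid\mathcal E),\qquad D\defeq\ln\frac1{\Prob(\mathcal E)}\leq qm\ell.
\end{align}
For each atom $K$ of $(R_j,C_j)$, set $x_{j,K}\defeq\nu(K\subseteq B_j)$. Let $\cK_j$ consist of the atoms of positive weight. These have size less than $\ell$ and are free over $Y_j$. Since the $B_j$ partition $V$, every user outside $\bigcup_jY_j$ has total weight exactly one.

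\emph{Step 3: Bounding the cost.}
Consider $K\in\cK_j$ with $k=|K|\geq2$ and $x=x_{j,K}$, and put $s\defeq x^{1/(k-1)}/90$. Let $H_{j,K}$ be the event that some interval of length at most $s$ inside window $j$ contains an opportunity of every user in $K$. Counting tuples of opportunities by their earliest member gives
\begin{align}
\Prob(H_{j,K})\leq3ks^{k-1}\leq\tfrac14kxe^{-k}.
\end{align}
These events are independent under $\Prob$, because they involve disjoint sets of user-window pairs. Call $(j,K)$ \emph{lucky} if $\nu(H_{j,K})\geq x/2$, and let $\Xi\defeq\sum_{\rm lucky}k\,\mathbf 1[H_{j,K}]$. By Jensen's inequality and independence,
\begin{align}
\frac12\sum_{\rm lucky}kx\leq\E_\nu\Xi\leq\ln\E_\nu e^{\Xi}\leq D+\ln\E e^{\Xi}\leq D+\frac14\sum_{\rm lucky}kx.
\end{align}
Since $c(K,x)\leq kx$, the lucky pairs have total cost at most $4D$.

If $(j,K)$ is not lucky, then with $\nu$-probability at least $x/2$, we have $K\subseteq B_j$ and $H_{j,K}$ fails. In that case, $A_t$ splits $K$ for a duration of at least $s$ within window $j$. By Lemma~\ref{lem:atoms}(b), $A_t$ splits at most $3q$ members of $\cK_j$ at any time. Integrating over time and taking expectations under $\nu$ gives
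\begin{align}
\sum_{\rm not\ lucky}\frac{x^{k/(k-1)}}{180}=\sum_{\rm not\ lucky}\frac{xs}2\leq3qT\leq9qm.
\end{align}
Using $k<\ell$, we conclude that
\begin{align}
\sum_j\sum_{K\in\cK_j}c(K,x_{j,K})\leq mw_0,\qquad w_0\defeq1624\,q\ell.\label{eq:total-cost}
\end{align}

\emph{Step 4: Constructing the chain.}
Let $X_j$ be the union of $Y_j$ and all members of $\cK_j$. It is a minimizer for $(R_j,C_j)$. Define
\begin{align}
F_j\defeq V\setminus\bigcup_{i>j}X_i.
\end{align}
Almost surely under $\nu$, $Y_i\subseteq B_i\subseteq X_i$ for all $i$. Fix such an outcome. It shows that $F_0=\emptyset$. The set $\bigcup_{i>j}B_i$ is the complement of some $A_t$, so its cut-rank is at most $q$. It contains every $Y_i$ with $i>j$. Adding the sets $X_i$ one at a time and using Lemma~\ref{lem:atoms}(a) gives $r(F_j)\leq q$.

On $\mathcal E$, the users of $Y_j$ are always scheduled in window $j$. Thus, they lie in no $X_i$ with $i\neq j$, and $Y_j\subseteq F_j$. A user of $F_j$ is neither an anchor nor a group member after stage $j$, so Step 2 gives the covering condition \eqref{eq:cover}.

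Finally, each group costs less than $w_0$. Partition $\cK_j$ into batches of cost at most $2w_0$, all but the last having cost at least $w_0$. An empty family counts as one batch. Replace stage $j$ by one stage per batch, each with anchors $Y_j$. Use the chain set $F_j$ for the last batch and $F_{j-1}\cup Y_j$ for the others. The latter has cut-rank at most $q+q\ell$. By \eqref{eq:total-cost}, there are at most $2m\leq T$ stages, and the width is at most $2w_0=O(q\log n)$.
\end{Proof}

\subsection{Memory Limit for Prescribed Rates}
If a copy of flow $e$ uses links at times $t\in\mathbb R^{V_e}$, its storage time is
\begin{align}
f_e(t)\defeq\int_{-\infty}^{\infty}r_e(\{v:t_v\leq s\})\,ds\ \geq\ \max_vt_v-\min_vt_v,\label{eq:storage}
\end{align}
where the inequality holds because $G_e$ is connected. Summing over all orders $\pi$ of $V_e$, define
\begin{align}
\gamma_e\defeq\frac1{(k_e-1)!}\sum_\pi\prod_{j=1}^{k_e-1}\frac1{r_e(\{\pi_1,\ldots,\pi_j\})}.
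\end{align}
For a fixed order, $f_e$ is a linear function of the $k_e-1$ gaps between consecutive times, with these cut-ranks as coefficients. Hence, the region $\{f_e\leq u\}$ is invariant under common time shifts, and its cross-section has volume $\gamma_eu^{k_e-1}$. This holds whether we fix $\min_vt_v$ or any one coordinate. Define
\begin{align}
\theta_e\defeq\left(\frac{\lambda_e}{\gamma_e}\right)^{1/(k_e-1)},\qquad
\Phi(\lambda)\defeq\sum_e\left(1-\frac1{k_e}\right)\theta_e\lambda_e.\label{eq:Phi}
\end{align}
A $k$-user GHZ flow has $\gamma_e=k$ and contributes $(k-1)(\lambda_e/k)^{k/(k-1)}$. In particular, a Bell-pair flow contributes $\lambda_e^2/4$.

\begin{theorem}\label{thm:rate-converse}
For every finite family of flows and all rates, $\Qcl(\lambda)\geq\Phi(\lambda)$.
\end{theorem}

\begin{Proof}
Consider a protocol with memory $q$, stopped at time $T$. Label each delivered qubit by the last Bell pair that its user obtained before delivering it. Distinct qubits have distinct labels. The delivered copies are pure, so their joint state is a tensor product. Apply the argument of Lemma~\ref{lem:schedule} to the cut between delivered qubits labeled at or before time $s$ and those labeled later. It gives $\sum_{\rm copies}r_e(\{v:t_v\leq s\})\leq q$. Integrating yields $\sum_{\rm copies}f_e(t)\leq qT$. Therefore,
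\begin{align}
\sum_e\theta_eN_e(T)-qT\leq\sum_e\sum_t\big(\theta_e-f_e(t)\big)_+,
\end{align}
where $t$ ranges over all tuples of opportunities of $V_e$ in $[0,T]$. The expected number of tuples with $f_e(t)\leq u$ is at most $T\gamma_eu^{k_e-1}$. Integrating over $0\leq u\leq\theta_e$ bounds the expectation of the right side by $T\sum_e\theta_e\lambda_e/k_e$. Divide by $T$ and let $T\to\infty$.
\end{Proof}

\section{Achieving the Memory Bounds via Delayed Choice}
\subsection{Attaching a User}
Let $P$ be a Hermitian Pauli operator on the switch register. To \emph{attach} a newly linked user with $P$, the switch applies $P$ controlled on its Bell half and then measures that half in the $X$ basis. On outcome $-1$, the user applies $Z$. The previous state $\ket\varphi$ becomes
\begin{align}
\frac{\ket0_v\ket\varphi+\ket1_vP\ket\varphi}{\sqrt2}.\label{eq:attach}
\end{align}
This uses no additional persistent memory.

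\begin{lemma}\label{lem:deferred}
Measuring an attached user in the $Z$, $Y$ or $X$ basis has the same effect as having performed, at the time of attachment, the identity, the gate $e^{i\pi P/4}$ or a measurement of $P$, respectively, up to a known Pauli operator.
\end{lemma}

\begin{Proof}
The user's measurement commutes with all intervening operations on other qubits. By \eqref{eq:attach}, the three bases give Kraus operators proportional to $I$ or $P$, to $I\pm iP$, and to $I\pm P$, respectively. Finally, $I-iP=-iP(I+iP)$.
\end{Proof}

\begin{lemma}\label{lem:hash}
Start with $b$ switch qubits in state $\ket{0^b}$, and attach each user $v$ of a set $S$ with $X^{h_v}$, for independent uniform $h_v\in\mathbb F_2^b$. Let $U\subseteq S$ be chosen later, independently of these vectors. With probability at least $1-2^{|U|-b}$, measuring the other users of $S$ allows the switch to recover a Bell pair with every user of $U$. Success is heralded.
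\end{lemma}

\begin{Proof}
The state is proportional to $\sum_{z\in\mathbb F_2^S}\ket z\ket{\sum_vz_vh_v}$. The users of $S\setminus U$ measure $Z$, and the switch subtracts their known contribution. The vectors $(h_v)_{v\in U}$ are linearly dependent with probability at most $\sum_{i<|U|}2^{i-b}<2^{|U|-b}$. If they are independent, a circuit of controlled-$X$ gates maps them to distinct unit vectors, which leaves the required Bell pairs.
\end{Proof}

\subsection{Meeting a Deadline}
\begin{theorem}\label{thm:deadline}
For every $G$ without isolated vertices and every $T\geq44\ln n$, an online protocol with memory $O(W(G,T)\log^3n)$ distributes exactly $\ket G$ by time $T$, with heralded failure probability at most $2n^{-3}$. The implied constant is absolute.
\end{theorem}

\begin{Proof}
Take a plan of width $w=W(G,T)$ with at most $T$ stages. Let $L\defeq\lceil4\ln n\rceil$, so that $T\geq8L$. For a group of size $k\geq2$ and weight $x$, put
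\begin{align}
\delta\defeq\max\big\{(32Lx)^{1/(k-1)},\,1/n\big\}.
\end{align}
Call the group \emph{light} if $\delta\leq1/4$, and \emph{heavy} otherwise. For a heavy group, $32Lx\leq\delta^{k-1}\leq4\delta^k$. Thus, in each stage,
\begin{align}
\sum k\delta^k\leq\Delta\defeq(32L)^2w+1,\qquad\sum_{\rm heavy}kx\leq\Delta'\defeq\frac{\Delta}{8L}.
\end{align}
Note that $w\leq\Delta'$. Divide the stages into phases of $8L$ consecutive stages, the last phase possibly being shorter. Each phase has three steps.

\emph{Step 1: Anchors and heavy groups.}
For each stage of the phase, perform $2L$ independent classical trials. A trial marks each heavy group independently with probability equal to its weight. It selects the marked groups if they contain at most $3\Delta'$ users, and selects nothing otherwise. By Markov's inequality, a trial selects a given group with probability at least $x/2$. The group is therefore missed by all trials with probability at most $e^{-Lx}$.

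Let $S$ be the union of all anchors of the phase and all selected groups. Then $|S|\leq8L(w+6L\Delta')=O(wL^3)$. For $L$ time units, commit each uncommitted user of $S$ at its first opportunity.

\emph{Step 2: Singletons.}
For another $L$ time units, do the same for all one-user groups of the phase. Abort if a user awaited in either step has no opportunity in that step.

\emph{Step 3: Light groups.}
Spend time $1/2$ on each stage in turn. Assign each light group the power of two $s\in[2\delta,4\delta)$. Then $2/n\leq s\leq1/2$, so there are at most $\log_2n$ values of $s$. For each value, let $\Delta_s$ be the sum of $k\delta^k$ over its groups, and reserve a register of
\begin{align}
b_s\defeq\lceil2\Delta_s\rceil+w+1
\end{align}
qubits. This register works in slots of length $s$. The registers run in parallel, which is possible because the groups of a stage are disjoint.

In each slot, an uncommitted member of a group attempts its link during the first $-\ln(1-\delta)\leq s$ time units. It succeeds with probability $\delta$ and is then attached as in Lemma~\ref{lem:hash}. For an already committed member, toss a coin with success probability $\delta$ instead. A group is \emph{complete} if all its members succeed. These events are independent and have probability $\delta^k$. At the end of the slot, let $U$ be the uncommitted members of the complete groups. Try to recover their Bell pairs, and commit all of $U$ on success. Reset the register and all attached users that remain uncommitted.

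Given that $K$ is complete, the other complete groups contain at most $2\Delta_s$ users with probability at least $1/2$. In that case $|U|\leq b_s-1$, and recovery succeeds with probability at least $1/2$. Hence, conditional on the past, each slot ends with all of $K$ committed with probability at least $\delta^k/4$. There are $1/(2s)\geq1/(8\delta)$ slots, so the stage misses $K$ with probability at most
\begin{align}
\exp(-\delta^{k-1}/32)\leq e^{-Lx}.
\end{align}
If the phase ends with stage $j$ and some user of $F_j$ is uncommitted, abort.

\emph{Time and success probability.}
There are at most $T/(8L)+1\leq T/(4L)$ phases. Steps 1 and 2 take total time at most $T/2$, and so does Step 3. Each user is awaited at most once, and then causes an abort with probability $e^{-L}$. Next, fix $v$ and the first $j$ with $v\in F_j$. If $v$ is an anchor or a singleton group in some stage $i\leq j$, then it is committed in time or causes an abort already counted. Otherwise, \eqref{eq:cover} and the above bounds show that all its groups up to stage $j$ are missed with probability at most $e^{-L}$. The total failure probability is at most $2ne^{-L}\leq2n^{-3}$.

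\emph{Memory.}
After a successful phase ending with stage $j$, the committed set is the union of $F_j$ and some whole groups from stages $i\leq j$. Each is free over $Y_i\subseteq F_j$, so this set has cut-rank at most $w$. During Step 1 of a phase, the cut-rank is therefore at most $w+|S|$. Steps 2 and 3 add only whole groups whose anchors are committed, so they do not increase it. The registers of Step 3 use at most $2\Delta+(w+2)\log_2n$ further qubits. The total is $O(wL^3)$.
\end{Proof}

\begin{corollary}
For every $G$ without isolated vertices and every $T\geq44\ln n$,
\begin{align}
\Omega\big(W(G,T)/\log n\big)\leq\Qcl(G,T)\leq Q(G,T)\leq O\big(W(G,T)\log^3n\big).
\end{align}
\end{corollary}

\subsection{Attaining Prescribed Rates}
Lemma~\ref{lem:hash} postpones the choice of users, but occupies a register for a whole slot. To match the constant in Theorem~\ref{thm:rate-converse}, we also postpone the allocation of memory. Surplus links serve as controls for this purpose.

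\begin{theorem}\label{thm:rate}
For every $k\geq2$ and $\epsilon>0$, there are constants $\eta,c>0$ with the following property. Suppose that every flow has at most $k$ users, any two flows share at most one user, and
\begin{align}
\sum_{e:\,v\in V_e}\lambda_e\leq\frac{\eta}{\ln n}\qquad\text{for every }v\in V.\label{eq:load}
\end{align}
Then
\begin{align}
\Phi(\lambda)\leq\Qcl(\lambda)\leq Q(\lambda)\leq(1+\epsilon)\Phi(\lambda)+c\ln n.
\end{align}
\end{theorem}

The overlap condition always holds for Bell-pair flows between distinct pairs of users.

\begin{Proof}
Only the last inequality remains to be proved. Assume $\epsilon\leq1/(2k)$. Constants in $O(\cdot)$ depend only on $k$. It suffices to achieve rates $(1-O(\epsilon))\lambda$ with memory $(1+O(\epsilon))\Phi+c\ln n$, where $\Phi=\Phi(\lambda)$. Indeed, $\Phi(a\lambda)\leq a^2\Phi(\lambda)$ for $a\geq1$, so we can then rescale $\lambda$, $\epsilon$ and $\eta$.

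We take $\eta$ sufficiently small and $n_0$ sufficiently large in terms of $k$ and $\epsilon$, and first assume $n\geq n_0$. By \eqref{eq:load}, all $\theta_e\leq\epsilon^2$, and $\Phi\leq\Lambda\defeq\sum_ek_e\lambda_e\leq\eta n/\ln n$. Set
\begin{align}
M\defeq\left\lceil e^\epsilon\Phi+k+\frac{3k}\epsilon\ln n\right\rceil,\quad
b\defeq\lceil\epsilon M\rceil,\quad
N\defeq\lceil c_kM\ln n\rceil,\quad
J\defeq\left\lfloor\frac{\epsilon^2n}{4N}\right\rfloor,
\end{align}
where $c_k\geq12$ is fixed in Step 1. Our choices ensure $kb\leq M+b\leq n$ and $1/\epsilon\leq J\leq n$. The switch has $M$ storage wires, $b$ input wires and $b$ buffer cells. Its memory $M+2b$ is as required.

\emph{Step 1: A programmable circuit.}
Consider the following operations on the storage and input wires: permute them, perform at most $k$ applications of Lemma~\ref{lem:commit} in each of $b$ fixed disjoint blocks of $k$ wires, and permute them again. We claim that one fixed list $P_1,\ldots,P_N$ of Pauli operators can realize all such operations, by choosing for each entry among the three actions of Lemma~\ref{lem:deferred}.

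Every permutation of $M+b$ wires is realized by a fixed network of $O(M\log M)$ optional swaps \cite{beauquier}. Up to phase, a swap is the product of the gates $e^{i\pi P/4}$ for $P=XX,YY,ZZ$. Gates of the form $e^{i\pi P/4}$ generate the Clifford group, so each block needs $O(1)$ such gates and Pauli measurements. Cycling $O(1)$ times through all Pauli operators on the block contains every such sequence as a subsequence. This proves the claim for a suitable $c_k$.

\emph{Step 2: The online operations.}
The protocol runs in independent epochs of length $\epsilon$, each starting with all memories reset. An epoch has $J$ slots of length $\sigma\defeq\epsilon/J\leq\epsilon^2$. Each user independently becomes a \emph{control user} with probability $\epsilon$, and a \emph{data user} otherwise. Let $\tau_v$ be its first opportunity, measured from the start of the epoch. If $\tau_v\leq\epsilon$, the user takes this Bell pair and holds its qubit until the epoch ends.

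A data user is attached with $X$ on a uniformly random buffer cell. The first $N$ control users of each slot are attached with $P_1,\ldots,P_N$, and further control links are discarded. Between slots, the switch swaps the buffer with the input wires and resets the buffer to $\ket{0^b}$.

\emph{Step 3: The delayed choice.}
At the end of the epoch, call $e$ a \emph{candidate} if all its users are data users with $\tau_v\leq\epsilon-\epsilon^2$, and $f_e(\tau)\leq\theta_e$. A candidate is \emph{kept} if it shares no user with another candidate, and none of its users has the same slot and cell as another user of any candidate. The epoch is \emph{good} if every slot has at least $N$ control users and, at every slot boundary $t$,
\begin{align}
\sum_{e\ \rm kept}a_e(t)\leq M,\qquad a_e(t)\defeq r_e(\{v\in V_e:\tau_v\leq t\}).\label{eq:fit}
\end{align}
These conditions depend only on the times, roles and cells. A bad epoch delivers nothing.

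In a good epoch, measure all attached users outside the kept flows, in order of arrival. By Lemma~\ref{lem:deferred}, we may analyze each measurement as if it had occurred at attachment. The data users measure $Z$. Each kept user then shares a Bell pair with its cell at the end of its slot, up to a known Pauli operator.

The control users of the next slot program the circuit of Step 1. At most $b$ kept flows have new Bell halves on the input wires. For each, these halves and its current purifying qubits occupy at most $k$ wires. The circuit moves them into one block and commits the new users. It then moves all purifying qubits to the storage wires, where they fit by \eqref{eq:fit}. The input wires are left unentangled with the kept flows, so their subsequent reset is harmless. No candidate has a user in the last slot. Known Pauli operators are tracked through this Clifford circuit, and the users' corrections are applied at the end. Hence, every kept flow receives one exact copy.

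\emph{Step 4: The rates.}
The region $\{f_e\leq\theta_e\}$ has cross-section $\lambda_e$. Within an epoch, the joint density of the times of $V_e$ lies between $e^{-k\epsilon}$ and $1$. By \eqref{eq:storage}, $e$ is a candidate with probability at least
\begin{align}
(1-\epsilon)^ke^{-k\epsilon}(\epsilon-2\epsilon^2)\lambda_e=(1-O(\epsilon))\,\epsilon\lambda_e.\label{eq:candidate}
\end{align}
Condition on any roles and times of $V_e$ that make $e$ a candidate. We bound the four ways in which its delivery can fail.

First, a flow $e'$ meeting $e$ has exactly one time fixed by the conditioning. It is therefore a candidate with probability at most $\lambda_{e'}$. By \eqref{eq:load}, these probabilities sum to $O(\eta)$.

Second, for a flow $e'$ disjoint from $e$, the probability that it is a candidate with a given user in a given slot is at most $\sigma\lambda_{e'}$. A cell collision within $e$, or between $e$ and such a flow, has probability at most $(k^2+k\Lambda\sigma)/b$. Since $\sigma\leq8N/(\epsilon n)$, this is $O(1/\ln n+\eta/\epsilon^2)=O(\epsilon)$.

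Third, the number of control users in a slot is binomial with mean at least $(n-k)\epsilon\sigma e^{-\epsilon}\geq2N$. By the Chernoff bound, some slot has fewer than $N$ with probability at most $Je^{-N/4}\leq n^{-2}$.

Fourth, fix a boundary $t$. Let $\Sigma$ be the maximum of $\sum a_{e'}(t)$ over families of pairwise disjoint candidates avoiding $V_e$. If $e$ is kept, the sum in \eqref{eq:fit} is at most $\Sigma+k$. Let $I_{e'}$ indicate that $e'$ is a candidate. Bounding the density by one and integrating first over common time shifts gives
\begin{align}
\E[I_{e'}a_{e'}(t)]\leq\int_0^{\theta_{e'}}u\;d\big(\gamma_{e'}u^{k_{e'}-1}\big)=\left(1-\frac1{k_{e'}}\right)\theta_{e'}\lambda_{e'}.
\end{align}
Put $\alpha\defeq\epsilon/k$ and $y_{e'}\defeq I_{e'}(e^{\alpha a_{e'}(t)}-1)\leq\alpha e^\epsilon I_{e'}a_{e'}(t)$. We have $e^{\alpha\Sigma}\leq\sum_{\mathcal D}\prod_{e'\in\mathcal D}y_{e'}$, where $\mathcal D$ ranges over all families of pairwise disjoint flows avoiding $V_e$. The factors in each product are independent, as in the disjointness argument of Erd\H{o}s and Tetali \cite{erdos}. Consequently,
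\begin{align}
\E e^{\alpha\Sigma}\leq\prod_{e'}(1+\E y_{e'})\leq\exp(\alpha e^\epsilon\Phi),\qquad\Prob(\Sigma>M-k)\leq n^{-3}.
\end{align}
A union bound over the boundaries gives $n^{-2}$.

Thus, a candidate is delivered with conditional probability $1-O(\epsilon)$. By \eqref{eq:candidate}, the rate of $e$ is at least $(1-O(\epsilon))\lambda_e$.

Finally, if $n<n_0$, store all Bell halves of an epoch separately and deliver the candidates that meet no other candidate. This uses at most $n_0$ qubits, and only the first type of failure can occur.
\end{Proof}

\begin{remark}
For $n\geq n_0$, the gates applied by the switch depend on the flows only through the memory size. The users' measurement bases determine which states are delivered and to whom.
\end{remark}

\section{Illustrative Example}
Consider the Bell-pair flows $\{1,2\}$ and $\{3,4\}$ and a switch with one qubit, initially $\ket0$. Suppose that users $1$ and $3$ arrive first. Since $r(\{1,3\})=2$, an uncoded switch must give up one of them. Instead, attach both with $X$, obtaining
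\begin{align}
\frac12\sum_{z_1,z_3\in\mathbb F_2}\ket{z_1}_1\ket{z_3}_3\ket{z_1\oplus z_3}.
\end{align}
If user $4$ arrives next, user $1$ measures $Z$. This leaves a Bell pair between user $3$ and the switch, and entanglement swapping serves $\{3,4\}$. If user $2$ arrives next, user $3$ measures instead. One qubit has kept both options open. This is consistent with the converse in \cite{hu}, because the measured user will need a new link.

With $n/2$ disjoint pairs, attach every arrival until some user's partner appears, serve that pair, and restart. The mean cycle length is
\begin{align}
\int_0^\infty\big(1-(1-e^{-t})^2\big)^{n/2}dt=\int_0^1(1-y^2)^{n/2-1}(1+y)\,dy=(1+o(1))\sqrt{\frac{\pi}{2n}}.
\end{align}
One qubit therefore gives total rate $(1+o(1))\sqrt{2n/\pi}$.

\section{Performance Evaluation}
\subsection{Comparison with Uncoded Protocols}
\begin{corollary}
For $n/2$ disjoint Bell-pair flows and $\log n\ll q\ll n/\log^2n$, the optimal total rate with memory $q$ is $(1+o(1))\sqrt{2nq}$. Every uncoded protocol has total rate at most $q$.
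\end{corollary}

\begin{Proof}
Theorem~\ref{thm:rate-converse} gives $\sum_e\lambda_e^2\leq4q$, so $\sum_e\lambda_e\leq\sqrt{2nq}$ by the Cauchy--Schwarz inequality. For fixed $\epsilon\in(0,1)$ and large $n$, the rates $\lambda_e=(1-\epsilon)\sqrt{8q/n}$ satisfy \eqref{eq:load}, and Theorem~\ref{thm:rate} achieves them with memory $q$. In an uncoded protocol, at most $q$ pairs have exactly one user holding a qubit. Only these pairs can be completed next, each at rate at most one.
\end{Proof}

There is a similar gap for a single connected graph. Consider the \emph{spider} consisting of a center and $(n-1)/k$ legs, each a path of $k\geq2$ further vertices.

\begin{corollary}
For the spider and $T\geq44\ln n$,
\begin{align}
Q(G,T)=O\big((k+nT^{-k/(k-1)})\log^3n\big),
\end{align}
whereas every uncoded protocol needs at least $(n-1)/(2kT)$ qubits. For $k=2$ and $T=\sqrt n$, these bounds are $O(\log^3n)$ and $\Omega(\sqrt n)$.
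\end{corollary}

\begin{Proof}
Use $m=\lfloor T\rfloor$ stages. In each, the center is the only anchor and the legs are the groups, with weight $1/m$. Let $F_j$ consist of the center for $0<j<m$. Theorem~\ref{thm:deadline} gives the upper bound.

Any set $S$ splits at most $r(S)$ legs, since each split leg contributes a nonzero block to a block-diagonal submatrix of the cut matrix. An uncoded protocol therefore completes legs at rate at most $q$. All legs must be complete at time $T$ with probability at least $1/2$, so $qT\geq(n-1)/(2k)$.
\end{Proof}

\subsection{Connected Graphs of Bounded Degree}
The examples in \cite{hu} are paths and bounded-degree trees in favorable orders. The next theorem gives their memory under random arrivals. Let $\lrw(G)$ be the linear rank-width, that is, the minimum over vertex orders of the largest cut-rank of a prefix.

\begin{theorem}
Let $G$ be connected with maximum degree at most $d$, and let $T\geq44\ln n$. Then both $Q(G,T)$ and $\Qcl(G,T)$ are $\Theta(\lrw(G)+n/T)$, with constants depending only on $d$. An uncoded protocol attains this order.
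\end{theorem}

\begin{Proof}
Fix an optimal order and let $s\defeq\lceil8n/T\rceil$. At each time, accept links only from the first $s$ uncommitted users, and commit them on arrival. The committed set is a prefix with at most $s$ users removed, so the memory is at most $\lrw(G)+s$. The mean completion time is at most $n/s+1+\ln n\leq T/4$. Markov's inequality gives the upper bound.

Let $q=\Qcl(G,T)$. Lemma~\ref{lem:schedule} gives $q\geq\lrw(G)\geq1$, which suffices if $T\geq n$. Otherwise, fix a spanning tree. The expected number of schedules with $\sum|t_u-t_v|\leq(n-1)/25$, summed over tree edges, is at most
\begin{align}
T\,\frac{\big(2(n-1)/25\big)^{n-1}}{(n-1)!}\leq n\left(\frac{2e}{25}\right)^{n-1}<\frac12.
\end{align}
Hence, some schedule of width at most $q$ has a larger sum. If $a$ edges cross a cut, a greedy choice gives an induced matching of size at least $a/(2d^2)$ in the bipartite graph of the cut. The cut-rank is at least this size. Therefore, $qT\geq\int_0^Tr(A_t)\,dt\geq(n-1)/(50d^2)$.
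\end{Proof}

In particular, the path needs $\Theta(1+n/T)$ qubits. Distributing it with constant memory takes time $\Omega(n)$, even with resets and clairvoyance.

\section{Conclusion}
For a noiseless switch with single-qubit users and unit-rate Poisson links, we characterized the memory needed for any graph state and any deadline $T\geq44\ln n$ up to polylogarithmic factors. For lightly loaded flows of bounded size that pairwise share at most one user, we determined it up to a factor $1+\epsilon$ and an additive logarithmic term. In both settings, postponed measurements let an online switch approach the performance of one that knows the future.

Several questions remain open. We do not give an efficient algorithm for finding an optimal plan, and we have not determined which logarithmic factors are necessary. The protocols also make a delivered state depend on measurements at many other users, so errors at those users can corrupt it. How much of the gain survives under noise is not addressed by our results.

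\appendix
\section{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}
\begin{Proof}
(a) Let $X$ be a minimizer and $A\supseteq Y(R,C)$. Then $R\subseteq A\cap X\subseteq V\setminus C$, so $r(A\cap X)\geq r(X)$. Submodularity gives $r(A\cup X)\leq r(A)$. For an atom $K$, take $X=Y(R,C)\cup K$.

(b) We prove a more general claim. Let $Y$ be any minimizer, and let $K_1,\ldots,K_s$ be disjoint subsets of $V\setminus Y$ such that each $Y\cup K_i$ is a minimizer. Then, for every $A$,
\begin{align}
\big|\{i:Y\cup(A\cap K_i)\text{ is not a minimizer}\}\big|\leq r(A)+\kappa.\label{eq:claim}
\end{align}
Part (b) is the case in which $Y=Y(R,C)$ and the $K_i$ are the atoms.

On subsets of $\bigcup_iK_i$, define $g(S)\defeq r(Y\cup S)-\kappa$. This function is nonnegative, integer-valued and submodular, and it vanishes on unions of the $K_i$. Let $K$ be one of these sets and $U$ the union of the others. Submodularity applied to $S,K$ and then to $S\cup K,U$ gives
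\begin{align}
g(S)\geq g(S\cap K)+g(S\cup K)\geq g(S\cap K)+g(S\setminus K).
\end{align}
By induction, $g(S)\geq\sum_ig(S\cap K_i)$. Take $S=A\cap\bigcup_iK_i$ and let $X=Y\cup\bigcup_iK_i$. Then $Y\cup S=(A\cup Y)\cap X$ has cut-rank at most $r(A)+2\kappa$. Thus, $g(S)\leq r(A)+\kappa$, which proves \eqref{eq:claim}.

(c) Let $\kappa=r(B)$. Choose $R_0\subseteq B$ and $C\subseteq V\setminus B$ such that $\Gamma[R_0,C]$ is an invertible $\kappa\times\kappa$ matrix. Then $B$ is a minimizer for $(R_0,C)$. Let $Y_0=Y(R_0,C)$. For $u,v\in B\setminus Y_0$, write $u\preceq v$ if every minimizer containing $v$ contains $u$. For $S\subseteq B\setminus Y_0$, the set $Y_0\cup S$ is a minimizer exactly when $S$ is downward closed in this preorder. Its equivalence classes form a partially ordered set.

Choose an inclusion-minimal family $a_1,\ldots,a_s$ of maximal classes such that every nonmaximal class lies below one of them. For each $i$, minimality gives a nonmaximal class that lies below $a_i$ and below no other $a_j$. Let $b_i$ be maximal among such classes. Let $Y$ be the union of $Y_0$ and all classes at or below some $a_i$. Within $Y$, the only class strictly above $b_i$ is $a_i$. Consequently, with
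\begin{align}
Y'\defeq Y\setminus\bigcup_i(a_i\cup b_i),
\end{align}
the sets $Y'$, $Y'\cup b_i$ and $Y'\cup a_i\cup b_i$ are minimizers, whereas $Y'\cup a_i$ is not. Apply \eqref{eq:claim} to $Y'$, the sets $K_i=a_i\cup b_i$, and $A=V\setminus(Y'\cup\bigcup_ib_i)$. By symmetry, $r(A)=\kappa$, so $s\leq2\kappa$.

Form $R$ by adding one vertex from each $a_i$ to $R_0$. Then $|R|\leq3\kappa$ and $Y(R,C)=Y$. Every class in $B\setminus Y$ has all its strict predecessors in $Y$, so it is an atom. Finally, adding vertices of $B$ to $R$ retains exactly the minimizers that contain them. Since no minimizer splits an atom, this merges their atoms into the least minimizer and preserves the other atoms in $B$.
\end{Proof}

\end{document}
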